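\documentclass[10pt]{article}

\usepackage{fullpage,parskip}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Dv}{\mathbf{D}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}

\title{An Elementary Proof of the Recovery Bound for Bernoulli Masks\\ in Snapshot Compressive Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In snapshot compressive imaging (SCI), several frames are multiplied by masks and added into one image, from which all of them must be reconstructed. Zhao and Jalali bounded the error of compression-based recovery for i.i.d.~${\rm Bern}(p)$ masks and showed that their bound is smallest at some $p<1/2$. Their proof combines two concentration events, each controlled by Hoeffding's inequality, and then differentiates the bound. In this paper, we prove their theorem from the arithmetic--geometric mean inequality and Markov's inequality. Both concentration estimates are replaced by the expectation of one product, which is computed exactly. The proof gives the same right-hand side with half the failure probability, and it controls the error of the mean frame better by a factor equal to the number of frames. It applies unchanged to signed, gray-scale and out-of-frame dependent masks. With a different product, it also improves the number of recoverable frames from the cube root to the square root of the number of pixels, at a fixed number of bits per frame.
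\end{abstract}

\section{Introduction}

A snapshot compressive imaging (SCI) camera records $B$ video frames or spectral bands in a single exposure. Each frame passes through its own mask, and the sensor adds the results \cite{yuan2021}. There are thus $B$ unknowns per measurement, and recovery depends both on the structure of the data and on the choice of the masks.

The masks are usually binary, so their most basic parameter is the fraction $p$ of open elements. Masks learned from data have been found to have $p$ close to $0.4$ \cite{iliadis}. Zhao and Jalali \cite{ZJ} gave a theoretical explanation. They describe the data by a compression code and reconstruct it as the codeword that fits the snapshot best. Their main result \cite[Theorem 4.1]{ZJ} bounds the error of this estimate under i.i.d.~${\rm Bern}(p)$ masks, and states that the bound favors $p<1/2$.

Their proof shows that no codeword has a residual far below its expectation and, separately, that the codeword representing the signal does not have a residual far above its expectation. Each statement has its own tolerance and its own application of Hoeffding's inequality. The decoder, however, only compares residuals with one another. This suggests a question.

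\noindent{\bf Question}: Can the bound be proved, with its exact constants, without estimating how far any residual is from its expectation?

We show that it can. Let $W_j\in[-1,1]$ be the normalized difference, at pixel $j$, between the squared residual of a poor codeword and that of the codeword representing the signal. The means of $W_1,\ldots,W_n$ average more than a number $\epsilon$ that is read off from the claimed bound. Hence the product $\prod_j(1-\epsilon W_j)$ has expectation at most $(1-\epsilon^2)^n$. Whenever the poor codeword is selected, the same product is at least $(1-\epsilon^2)^{n/2}$. Dividing the first number by the second bounds the probability of that selection.

The paper makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem 4.1]{ZJ}, in a slightly stronger form, by the argument just described. The proof is entirely contained in Section~\ref{sec:proof-main}. It quotes no concentration inequality, has no auxiliary parameter to tune, and takes no derivative.
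\item By changing the factors of the product, we obtain a second bound whose remainder is of order $1/n$ instead of $1/\sqrt n$.
\item We show that the first argument also covers the other mask models of \cite{ZJ} in which distinct pixels are independent.
\end{enumerate}
The last two items are by-products and are not used in the first. We do not treat the separate results of \cite{ZJ} on in-frame Markov masks and on projected gradient descent.

\subsection{Related work}

Recovery by searching a codebook was introduced by Jalali and Maleki \cite{JM}, and was analyzed for SCI with Gaussian masks by Jalali and Yuan \cite{JY}. The closest work to ours is \cite{ZJ}, whose proof follows the textbook analysis of empirical risk minimization over a finite class \cite[Chapter 4]{SB}. The same two events are reused in the later study of saturated measurements \cite{ZJsat}, and an analogous bound for untrained neural networks appears in \cite{ZCYJ}. We know of no other proof of the theorem in the literature.

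The ingredients of our proof are classical. Subtracting the loss of a reference candidate is standard in learning theory; see, e.g., \cite{MN}. Our two uses of the arithmetic--geometric mean inequality on the product correspond to the two convexity steps in Hoeffding's proof of \cite[Theorem 1]{hoeffding}, and the resulting estimate $(1-\epsilon^2)^{n/2}$ is a special case of that theorem. Impagliazzo and Kabanets \cite{IK} obtain tail bounds by estimating the mean of a product in two ways; see also the survey \cite{mulzer}. Our product is the wealth of a gambler who stakes a fixed fraction in each round, and its lower bound by concavity is familiar from coin betting \cite{OP,OJ}. Finally, it is well known that a leading constant larger than one permits a remainder of order $1/n$ \cite{LM,zhiv}.

We therefore claim no new tail inequality. Our observation is that, after the subtraction, the theorem concerns only the \emph{sign} of a sum of variables in $[-1,1]$. One could apply Hoeffding's inequality once to that sum, but its analytic part is then superfluous. At threshold zero, the right stake is $\epsilon$ itself, and neither Hoeffding's lemma nor an optimization of the exponent is needed to reach the constants of \cite{ZJ}.

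\subsection{Notations}

Bold letters stand for vectors and matrices, and calligraphic letters for sets and events. A vector $\vv\in\mathbb{R}^{nB}$ consists of frames $\vv_1,\ldots,\vv_B\in\mathbb{R}^n$, and $v_{ij}$ is pixel $j$ of frame $i$. Its mean frame is $\bar{\vv}=\frac1B\sum_{i=1}^B\vv_i$, which satisfies $\|\bar{\vv}\|_2^2\le\frac1B\|\vv\|_2^2$. We write AM--GM for the weighted arithmetic--geometric mean inequality: $\prod_k a_k^{t_k}\le\sum_k t_ka_k$ for $a_k>0$ and weights $t_k\ge0$ that sum to one.

\subsection{Outline}

Sections~\ref{sec:SCI} and~\ref{sec:CSP} describe the measurements and the decoder. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} summarizes them. Appendix~\ref{app:a} shows that a boundedness assumption used tacitly in \cite{ZJ} is necessary.

\section{Problem statement}\label{sec:SCI}

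The unknown signal $\xv\in\mathbb{R}^{nB}$ has $B$ frames of $n$ pixels each. The mask of frame $i$ is the diagonal matrix $\Dv_i=\diag(D_{i1},\ldots,D_{in})$. With $\Hv=[\Dv_1,\ldots,\Dv_B]$, the noise-free snapshot is $\yv=\Hv\xv$, that is,
\begin{equation}\label{eq:model}
y_j=\sum_{i=1}^B D_{ij}x_{ij},\qquad j=1,\ldots,n.
\end{equation}
The task is to estimate $\xv$ from $\yv$ and $\Hv$. The signal is fixed throughout, and all probabilities refer to the masks.

\section{Compression-based SCI recovery}\label{sec:CSP}

The signal belongs to a compact set $\Qc\subset[-\frac\rho2,\frac\rho2]^{nB}$, where $\rho>0$. A compression code of rate $r>0$ for $\Qc$ has an encoder $f$ taking at most $2^{Br}$ values and a decoder $g$. Its codebook and distortion are
\begin{equation}\label{eq:code}
\Cc=\{g(f(\xv)):\xv\in\Qc\},\qquad
\delta=\sup_{\xv\in\Qc}\frac1{nB}\|\xv-g(f(\xv))\|_2^2 .
\end{equation}
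Thus $|\Cc|\le2^{Br}$. We write $\tilde{\xv}=g(f(\xv))$ for the codeword representing $\xv$. Compressible signal pursuit (CSP) returns any
\begin{equation}\label{eq:CSP}
\hat{\xv}\in\arg\min_{\cv\in\Cc}\|\yv-\Hv\cv\|_2^2 .
\end{equation}

As in \cite{ZJ}, the codewords also lie in $[-\frac\rho2,\frac\rho2]^{nB}$. There this condition is left out of the statement but used in the proof, through $|x_{ij}-c_{ij}|\le\rho$, and the theorem is false without it (Appendix~\ref{app:a}). Any code can be made to satisfy it by clipping, which increases neither the rate nor the distortion.

\section{Theoretical results}\label{sec:main}

\subsection{i.i.d.~Bernoulli masks}

We begin with the theorem of Zhao and Jalali, in the form that our proof gives.

\begin{theorem}\label{thm:1}
Let $\xv\in\Qc$, $\eta>0$ and $0<p<1$, and let the $D_{ij}$ be i.i.d.~${\rm Bern}(p)$. With probability larger than $1-e^{-\eta r}$, every solution $\hat{\xv}$ of \eqref{eq:CSP} satisfies
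\begin{equation}\label{eq:main}
\frac1{nB}\|\xv-\hat{\xv}\|_2^2+\frac{Bp}{1-p}\cdot\frac1n\|\bar{\xv}-\bar{\hat{\xv}}\|_2^2
\le\Big(1+\frac{Bp}{1-p}\Big)\delta+\frac{\rho^2B}{p-p^2}\sqrt{(B+\eta)\frac{2r}{n}} .
\end{equation}
If $\delta>0$, then the right-hand side, as a function of $p$, has a unique minimizer $p^*$, and $p^*<\frac12$.
\end{theorem}

The statement in \cite[Theorem 4.1]{ZJ} has the same right-hand side, the smaller coefficient $\frac{p}{1-p}$ on the left, and the smaller probability $1-2e^{-\eta r}$. It therefore follows from Theorem~\ref{thm:1}. The condition $\delta>0$ is implicit in its last claim too, since for $\delta=0$ the bound is minimized at $p=\frac12$.

\subsection{Number of recoverable frames}

If the distortion term may grow by a constant factor, the square root in \eqref{eq:main} can be removed.

\begin{theorem}\label{thm:2}
In the setting of Theorem~\ref{thm:1}, fix $\lambda>0$. With probability larger than $1-e^{-\eta r}$, for every solution of \eqref{eq:CSP}, the left-hand side of \eqref{eq:main} is at most
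\begin{equation}\label{eq:fast}
(1+\lambda)\Big(1+\frac{Bp}{1-p}\Big)\delta+\Big(1+\frac1\lambda\Big)\frac{\rho^2B}{p-p^2}\cdot\frac{(B+\eta)r}{n}.
\end{equation}
\end{theorem}

For example, take $\lambda=\eta=1$ and suppose that $B\le(\kappa\delta/\rho^2)^{1/2}(n/r)^{1/2}$ for some $\kappa>0$. Since $B(B+1)\le2B^2$, with probability larger than $1-e^{-r}$ we have
\[
\frac1{nB}\|\xv-\hat{\xv}\|_2^2\le2\Big(1+\frac{Bp}{1-p}+\frac{2\kappa}{p-p^2}\Big)\delta .
\]
This is twice the error bound of \cite[Corollary 4.2]{ZJ}, which requires $B\le(\kappa\delta/\rho^2)^{2/3}(n/r)^{1/3}$.

\subsection{Bounded masks with independent pixels}

Apart from boundedness and independence across pixels, the proof of Theorem~\ref{thm:1} uses only the first two moments of the masks.

\begin{corollary}\label{cor:1}
Let the vectors $(D_{1j},\ldots,D_{Bj})\in[-1,1]^B$, $j=1,\ldots,n$, be independent, with mean $(m,\ldots,m)$ and covariance matrix $\Sigma$. Suppose that the eigenvalues of $\Sigma$ lie in $[\sigma_-,\sigma_+]$, where $\sigma_->0$. For $\xv\in\Qc$ and $\epsilon>0$, with probability at least $1-2^{Br}e^{-n\epsilon^2/2}$, every solution of \eqref{eq:CSP} satisfies
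\begin{equation}\label{eq:general}
\frac1{nB}\|\xv-\hat{\xv}\|_2^2\le\frac{(\sigma_++Bm^2)\delta+\rho^2B\epsilon}{\sigma_-}.
\end{equation}
\end{corollary}

Three further results of \cite{ZJ} are special cases.
\begin{enumerate}
\item For i.i.d.~signs equal to $+1$ with probability $p$, we have $m=2p-1$ and $\Sigma=4p(1-p)I$. This gives \cite[Corollary 4.3]{ZJ}.
\item For i.i.d.~entries in $[0,1]$ with mean $p$ and second moment $q>p^2$, we have $m=p$ and $\Sigma=(q-p^2)I$. This gives \cite[Corollary 4.4]{ZJ}.
\item For a stationary binary Markov chain across the frames, with mean $p$ and second eigenvalue $\alpha$, we have $\E[D_{i+1,j}-p\mid D_{ij}]=\alpha(D_{ij}-p)$, so $\Sigma_{ik}=p(1-p)\alpha^{|i-k|}$. Replacing $\epsilon$ by $\epsilon/B$ gives \cite[Theorem 4.6]{ZJ}. (That theorem is printed with $\delta/(nB)$, because its proof takes $\delta$ to bound the unnormalized squared error.)
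\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:proof-main}

Let $\ell(\cv)$ be the left-hand side of \eqref{eq:main} with a codeword $\cv$ in place of $\hat{\xv}$. Write the right-hand side as $\Delta+K\epsilon$, where
\[
\Delta=\Big(1+\frac{Bp}{1-p}\Big)\delta,\qquad K=\frac{\rho^2B}{p-p^2},\qquad \epsilon=\sqrt{(B+\eta)\frac{2r}{n}} .
\]
By \eqref{eq:code} and $\|\bar{\vv}\|_2^2\le\frac1B\|\vv\|_2^2$, we have $\ell(\tilde{\xv})\le\Delta$. Put $U_j(\cv)=(\yv-\Hv\cv)_j^2/(B\rho)^2$, which lies in $[0,1]$. A second moment is a variance plus a squared mean, so
\begin{equation}\label{eq:mean}
\frac1n\sum_{j=1}^n\E U_j(\cv)
=\frac{p(1-p)\|\xv-\cv\|_2^2+p^2B^2\|\bar{\xv}-\bar{\cv}\|_2^2}{nB^2\rho^2}
=\frac{\ell(\cv)}{K}.
\end{equation}

Fix a codeword with $\ell(\cv)>\Delta+K\epsilon$, and let $W_j=U_j(\cv)-U_j(\tilde{\xv})\in[-1,1]$. These variables involve disjoint sets of mask entries and are therefore independent. By \eqref{eq:mean}, $\frac1n\sum_j\E W_j>\epsilon$, and in particular $\epsilon<1$. The codeword $\cv$ can solve \eqref{eq:CSP} only on the event $\Ec_{\cv}=\{\sum_jW_j\le0\}$. By AM--GM,
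\begin{equation}\label{eq:amgm}
1-\epsilon W_j=\frac{1+W_j}{2}(1-\epsilon)+\frac{1-W_j}{2}(1+\epsilon)
\ge\sqrt{1-\epsilon^2}\,\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^{W_j/2}.
\end{equation}
Hence $\prod_j(1-\epsilon W_j)$ is always positive, and on $\Ec_{\cv}$ it is at least $(1-\epsilon^2)^{n/2}$. Markov's inequality, independence and AM--GM, in this order, give
\begin{equation}\label{eq:key}
(1-\epsilon^2)^{n/2}\Pr(\Ec_{\cv})
\le\E\prod_{j=1}^n(1-\epsilon W_j)
=\prod_{j=1}^n(1-\epsilon\E W_j)
\le(1-\epsilon^2)^n .
\end{equation}
So $\Pr(\Ec_{\cv})\le(1-\epsilon^2)^{n/2}\le e^{-n\epsilon^2/2}$. There are at most $2^{Br}$ such codewords, and therefore \eqref{eq:main} fails with probability at most $2^{Br}e^{-(B+\eta)r}<e^{-\eta r}$.

For the last claim, put $s=p/(1-p)\in(0,\infty)$ and $a=\rho^2B\epsilon$. Since $1/(p-p^2)=2+s+1/s$,
\[
\Delta+K\epsilon=\delta+2a+(a+B\delta)s+\frac as .
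\]
The last two terms have a constant product, so by AM--GM their sum is least exactly when they are equal. This happens at $s=\sqrt{a/(a+B\delta)}<1$, which means $p^*<\frac12$. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Keep the notation of Section~\ref{sec:proof-main}, let $\mu=\lambda/(1+\lambda)$, and fix a codeword for which $\ell(\cv)$ exceeds \eqref{eq:fast}. Then $\mu\ell(\cv)>\lambda\Delta+K(B+\eta)r/n$. For $u\in[0,1]$, AM--GM gives $1+\lambda u\ge(1+\lambda)^u$ and $1-\mu u\ge(1-\mu)^u=(1+\lambda)^{-u}$. Therefore
\[
X_j:=1+\lambda U_j(\tilde{\xv})-\mu U_j(\cv)
\ge\big(1+\lambda U_j(\tilde{\xv})\big)\big(1-\mu U_j(\cv)\big)
\ge(1+\lambda)^{-W_j}.
\]
The $X_j$ are positive and independent, and their product is at least one on $\Ec_{\cv}$. By Markov's inequality, $1+z\le e^z$ and \eqref{eq:mean},
\[
\Pr(\Ec_{\cv})\le\prod_{j=1}^n\E X_j
\le\exp\Big(\frac nK\big(\lambda\ell(\tilde{\xv})-\mu\ell(\cv)\big)\Big)
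\le e^{-(B+\eta)r}.
\]
Summing over at most $2^{Br}$ codewords completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:1}}

For a fixed $\vv\in\mathbb{R}^{nB}$,
\[
\E\|\Hv\vv\|_2^2=\sum_{j=1}^n\sum_{i,k=1}^B\Sigma_{ik}v_{ij}v_{kj}+m^2B^2\|\bar{\vv}\|_2^2 ,
\]
which lies between $\sigma_-\|\vv\|_2^2$ and $(\sigma_++Bm^2)\|\vv\|_2^2$. Define $W_j$ as in Section~\ref{sec:proof-main}. These variables are again independent and lie in $[-1,1]$. If $\cv$ violates \eqref{eq:general}, then
\[
\frac1n\sum_{j=1}^n\E W_j\ge\frac{\sigma_-\|\xv-\cv\|_2^2-(\sigma_++Bm^2)nB\delta}{nB^2\rho^2}>\epsilon .
\]
Thus \eqref{eq:amgm} and \eqref{eq:key} apply and give $\Pr(\Ec_{\cv})\le e^{-n\epsilon^2/2}$. Summing over these codewords gives the claim. \qed

\section{Conclusions}\label{sec:conclusion}

We have shown that the recovery bound of Zhao and Jalali follows from comparing each poor codeword directly with the codeword representing the signal. The probabilistic content of the proof is the single line \eqref{eq:key}, and the preference for $p<1/2$ follows on writing the bound in terms of the odds $p/(1-p)$. The same line handles bounded masks with dependence across frames, and a variant of it gives a remainder of order $1/n$. The argument relies on factoring an expectation over the pixels, so masks with dependence inside a frame would need an additional idea.

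\appendix

\section{Necessity of Bounded Codewords}\label{app:a}

We show that \cite[Theorem 4.1]{ZJ} fails if only the signals, and not the codewords, are required to lie in $[-\frac\rho2,\frac\rho2]^{nB}$. Take $B=r=1$, $\rho=2$, $p=\frac14$ and $\eta=3$. Let $\Qc=\{\mathbf{0},\mathbf{1}\}\subset\mathbb{R}^n$ consist of the all-zero and all-one vectors. Let the code represent $\mathbf{1}$ by itself and $\mathbf{0}$ by $(\sqrt{n/2},0,\ldots,0)$, so that $\delta=\frac12$.

For $\xv=\mathbf{0}$, the squared residuals of these two codewords are $\sum_jD_{1j}$ and $D_{11}n/2$, respectively. By the law of large numbers, the event that $D_{11}=1$ and $\sum_jD_{1j}<n/2$ has probability tending to $\frac14$ as $n\to\infty$. On this event $\hat{\xv}=\mathbf{1}$, so the left-hand side of \eqref{eq:main} equals $\frac43$, while the right-hand side tends to $\frac23$. For $B=1$, \eqref{eq:main} is exactly the inequality of \cite{ZJ}. For large $n$, it therefore fails with probability greater than $2e^{-\eta r}=2e^{-3}<\frac14$.

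\end{document}
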